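# Sharp Sample Thresholds for the Second Order Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A second order linear model (SLM) of rank $k$ in dimension $d$ has about $(k+1)d$ degrees of freedom. We ask for which feature distributions that many samples suffice, and how many are needed otherwise. Existing guarantees depend on the skewness and kurtosis of the features. We show that the threshold depends only on $p$, the largest probability with which a feature takes a single value. Exact learning has a sharp threshold at $d\max\{k+1,\,m/(1-p^m)\}$ samples, where $m=\lfloor k/2\rfloor$. A positive semidefinite constraint lowers it to $(k+1)d$. Learning with bounded noise amplification has a sharp threshold at $d\max\{k+1,\,k/(1-p^k)\}$, with or without the constraint. Thus Rademacher features, which violate the moment invertible property, have the same thresholds as Gaussian features, while a law with the first five Gaussian moments can need 50% more samples. The exact result is non-asymptotic, assumes no moments, and covers growing rank, sparse features and factorization machines. The noisy result holds for a fixed rank and a fixed sub-gaussian law, with an amplification constant independent of $d$.

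## 1 Introduction

In the second order linear model, an instance $x\in\mathbb R^d$ receives the label

$$y=x^\top w^*+x^\top M^*x+\xi, \tag{1}$$

where $M^*$ is symmetric of rank at most $k$ and $\xi$ is noise. Taking $w^*=0$ gives symmetric rank-one matrix sensing, which includes real phase retrieval. Taking $M^*$ positive semidefinite (PSD) and deleting its diagonal gives the factorization machine of Rendle (2010).

Lin and Ye (2016) analyzed (1) for Gaussian features. Lin, Qiu, Hong and Ye (2017) treated independent sub-gaussian features with $O(k^2d)$ samples, up to logarithms. They require the moment invertible property (MIP): the third and fourth moments $\kappa,\phi$ of each standardized feature must satisfy $\tau=\phi-1-\kappa^2>0$. When $\tau=0$ they pass to a diagonal-free model, for which Lin et al. (2019) state a bound of $O(kd)$ up to logarithms. Convex programs recover a low-rank matrix from $O(kd)$ quadratic measurements when $\phi>1$ (Cai and Zhang, 2015; Chen, Chi and Goldsmith, 2015), and Huang and Li (2026) obtain this order for complex features with slightly more than four moments. Krahmer and Liu (2016) allow Bernoulli features in phase retrieval if the signal is not too peaked. None of these results identifies the leading constant.

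Sample counts that match the dimension are known for measurement ensembles with a density (Eldar, Needell and Plan, 2012; Riegler, Stotz and Bölcskei, 2015; see also Li, Lee and Bresler, 2016). Those arguments need a fixed nonzero matrix to give a nonzero measurement almost surely, which fails for binary, sparse and clipped features. For uniform binary features, Abbe, Shpilka and Wigderson (2015) give an asymptotically sharp count for the linear space of all quadratics, with no rank constraint.

In this work we determine the leading constant for the SLM. For fixed $k$ and i.i.d. features with largest atom $p$, the thresholds for $n/d$ as $d\to\infty$ are as follows.

| Task | Threshold |
|---|---|
| Exact learning, PSD class or $k=1$ | $k+1$ |
| Exact learning, symmetric class, $m=\lfloor k/2\rfloor\ge1$ | $\max\{k+1,\ m/(1-p^m)\}$ |
| Stable learning, either class | $\max\{k+1,\ k/(1-p^k)\}$ |

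The lower bounds come from one obstruction: a model can hide many parameters behind a few features that usually take their most likely values. The main work is to show that no other obstruction affects the leading constant.

**Contribution.** To our knowledge these are the first sharp information-theoretic thresholds for the SLM, or for factorization machines, on features with atoms. They show that the MIP constant does not enter the threshold, and that exact and stable learning can have different thresholds. They also test the suggestion of Lin et al. (2019) that the PSD constraint saves no samples. This is correct for stable learning. For exact learning on sparse features, the constraint can save a factor of nearly $\sqrt d$. Our learners are empirical risk minimizers, and we do not claim that they run in polynomial time.

Section 2 fixes notation and describes the obstruction. Section 3 states the two main theorems. Section 4 gives the steps of the analysis, whose key result is Theorem 5. Section 5 evaluates the thresholds on examples, and Section 6 concludes. Complete proofs are in the appendix.

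## 2 Notation and Background

Let $d\ge3$ and $1\le k\le d$. The coordinates of $x$ are independent and non-constant. We observe i.i.d. instances $X=[x^{(1)},\dots,x^{(n)}]$ and their labels. Let $o_i$ be a most likely value of $x_i$, chosen arbitrarily if $x_i$ has no atom. Put

$$z_i=x_i-o_i,\qquad p_i=\mathbb P(z_i=0),\qquad q_i=1-p_i .$$

We order the coordinates so that $p_1\ge\dots\ge p_d$, and write $q=q_1$. Let $r_i=\min_{a,b}\mathbb P(x_i\notin\{a,b\})$. Then $r_i=0$ exactly when $x_i$ is two-valued, which is the non-MIP case. For $J\subseteq[d]$ we always write $I=[d]\setminus J$.

Fix $0\le s\le k$. Let $w$ range over $\mathbb R^d$, and let $M$ range over symmetric matrices of rank at most $k$ with at most $s$ negative eigenvalues. Thus $s=0$ is the PSD class and $s=k$ is the symmetric class. With $\mathcal D(M)$ the diagonal part of $M$, the model class $\mathcal F$ is one of

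$$\{x^\top w+x^\top Mx\}\quad\text{(full)},\qquad \{x^\top w+x^\top(M-\mathcal D(M))x\}\quad\text{(diagonal-free)}.$$

All results hold for both. Set $m=\min\{s,\lfloor k/2\rfloor\}$. In the diagonal-free case let $\gamma=q^2$. In the full case let $\gamma$ be the minimum of $q^2$ and the positive $r_i$.

We identify models that agree almost surely. So $\mathcal F$ lies in the space $\mathcal P$ of polynomials of degree at most two, modulo almost sure equality. A learner is a measurable, possibly randomized, map from the data to $\mathcal P$. Learning the function always determines the off-diagonal entries of $M^*$. In the full model with every $r_i>0$, it determines all of $(w^*,M^*)$.

Let $N$ be the dimension of $\mathcal F$, that is, the maximal rank of the differential of the map sending $(w,U)\in\mathbb R^d\times\mathbb R^{d\times k}$ to the model with $M=UU^\top$. The linear map from $(w,M)$ to $\mathcal P$ has a kernel of dimension at most $d$. Hence

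$$kd/2\le kd-\tbinom k2\le N\le(k+1)d-\tbinom k2. \tag{2}$$

The last inequality is an equality for $k\le d-\sqrt{2d}$. Indeed, the off-diagonal parts of the matrices $UU^\top$ form a set of dimension $\min\{kd-\binom k2,\binom d2\}$ (Drton, Sturmfels and Sullivant, 2007).

### 2.1 Learning with Uninformative Samples

Counting parameters shows that $N$ samples are necessary. To see why more may be needed, take $J=[j]$ and consider

$$g_W(x)=z_J^\top Wx_I,\qquad W\in\mathbb R^{j\times(d-j)}. \tag{3}$$

The matrix of $g_W$ has zero diagonal and at most $j$ eigenvalues of each sign. So $g_W\in\mathcal F$ when $j\le m$. There are $j(d-j)$ unknowns, and a sample says nothing about them unless $z_J\ne0$. That event has probability

$$Q_j=1-p_1\cdots p_j\qquad(Q_0=0).$$

**Definition 1 (Atom threshold).** For $0\le\ell\le k$, let

$$T_\ell=\max\Big\{N,\ \max_{1\le j\le\ell}\frac{j(d-j)}{Q_j}\Big\},\qquad\text{so that }T_0=N.$$

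For fixed $k$ and a fixed i.i.d. law, $T_\ell/d\to\max\{k+1,\ell/(1-p^\ell)\}$ when $\ell\ge1$, because $j/(1-p^j)$ increases with $j$.

When $m<j\le k$, the function $g_W$ need not be a model. It is still a tangent direction to $\mathcal F$, as one sees by expanding $\|x_J+tWx_I\|^2-2t\,o_J^\top Wx_I$ at $t=0$. Noiseless labels can reveal $W$ through the term of order $t^2$, but a small amount of noise hides that term. This is why there are two thresholds, $T_m$ and $T_k$.

## 3 The Sample Thresholds

We begin with noiseless labels $y=f^*(x)$.

**Theorem 2 (Exact learning).** For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$, depending on $\epsilon$ alone, such that the following hold.

(a) Fix $f^*\in\mathcal F$ and $\eta\in(0,1)$. With probability at least $1-\eta$, no other member of $\mathcal F$ fits the labels, provided

$$n\ge(1+\epsilon)T_m+C_\epsilon\gamma^{-1}\log(d/\eta). \tag{4}$$

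(b) If $n\le(1-\epsilon)T_m$, then for every learner some $f^*\in\mathcal F$ is recovered with probability at most $e^{-\epsilon^2(d-1)/2}$.

There is no assumption on moments, incoherence or the condition number. The sample complexity is $(1+o(1))T_m$ whenever $\gamma^{-1}\log d=o(T_m)$. This covers every fixed i.i.d. law with any rank $k=k(d)$, and also laws that become sparse as $d$ grows. For example, take $k=2$ and Bernoulli$(q)$ features with $q=d^{-0.49}$. The PSD class needs $(3+o(1))d$ samples, and the symmetric class needs $(1+o(1))d^{1.49}$.

The last term of (4) cannot be dropped. Under Bernoulli$(q)$ features, distinguishing the models $0$ and $x_1x_2$ takes order $q^{-2}$ samples.

### 3.1 Noisy Labels

Write $\|g\|_n=\frac1n\sum_{l}|g(x^{(l)})|$ and $\|g\|_{L^2}=(\mathbb Eg(x)^2)^{1/2}$.

**Theorem 3 (Stable learning).** Let the features be i.i.d. from a sub-gaussian law $\mu$ with mean zero, unit variance and largest atom $p$. Fix $k$ and $\epsilon\in(0,1)$, and put

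$$\alpha=\max\Big\{k+1,\ \frac{k}{1-p^k}\Big\}.$$

There are $c>0$ and $d_0$, depending only on $\mu,k,\epsilon$, such that the following hold for $d\ge d_0$.

(a) Fix $f^*\in\mathcal F$. If $n\ge(1+\epsilon)\alpha d$, then with probability at least $1-e^{-cn}$,

$$\|f-f^*\|_n\ge c\,\|f-f^*\|_{L^2}\qquad\text{for all }f\in\mathcal F. \tag{5}$$

(b) If $n\le(1-\epsilon)\alpha d$, then for every learner and every $\Lambda<\infty$ there are $f^*\in\mathcal F$ and $\sigma_\xi>0$ such that, under i.i.d. $\mathcal N(0,\sigma_\xi^2)$ noise,

$$\mathbb P\big(\|\hat f-f^*\|_{L^2}\le\Lambda\sigma_\xi\big)\le e^{-cd}.$$

Inequality (5) extends to the closure of $\mathcal F$ and guarantees that a least squares fit $\hat f$ exists there. Since $\hat f$ fits at least as well as $f^*$,

$$\|\hat f-f^*\|_{L^2}\le\frac2c\cdot\frac{\|\xi\|_2}{\sqrt n}\qquad\text{for every noise vector }\xi .$$

Above $\alpha d$, noise is therefore amplified by a factor independent of the dimension. Below $\alpha d$, no finite factor works, even one that depends on $d$. Wu and Verdú (2012) studied thresholds for finite noise sensitivity in compressed sensing.

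## 4 Theoretical Analysis

This section lays out the upper bounds, with proofs postponed to the appendix. A wrong model fits the data when the difference $g=f-f^*$ vanishes on every sample. As in the study of singular random matrices (Komlós, 1967), we sort the differences by their probability of vanishing. Write $\theta(g)=\mathbb P(g(x)\ne0)$.

The first lemma refines the Bézout argument for test sets of Heintz and Schnorr (1980).

**Lemma 4.** Let $\mathcal V\subseteq\mathcal P\otimes\mathbb C$ be an irreducible affine variety, and let $0<\theta<1$. The probability that some $g\in\mathcal V$ with $\theta(g)>\theta$ vanishes on all $n$ samples is at most

$$\deg\mathcal V\cdot\mathbb P\big(\mathrm{Bin}(n,\theta)\le\dim\mathcal V\big).$$

For the whole class we only have the degree bound $2^N$. So Lemma 4 is sharp there only for differences with $\theta(g)$ close to one. The next theorem describes all other differences.

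Let $z',z''$ be independent copies of $z$. Let $c_i$ be a most likely value of $z_i'+z_i''$ given $z_i'\ne z_i''$, and put $\psi_i=z_i^2-c_iz_i$. If $r_i=0$, then $\psi_i=0$ almost surely. We expand members of $\mathcal P$ in the basis

$$1,\qquad z_i,\qquad z_iz_{i'}\ \ (i<i'),\qquad \psi_i\ \ (r_i>0).$$

**Theorem 5 (Quadratics that often vanish).** For every $\delta\in(0,1/2)$ there is $K=K(\delta)$ with the following property. Let $g\in\mathcal P$, with no $\psi_i$ terms in the diagonal-free case, and suppose $0<\theta=\theta(g)\le1-\delta$. Then $\theta\ge\gamma/K$. Moreover there are a set $J$ with $|J|\le K\theta/q$, an integer $0\le j\le|J|$ and a point $\zeta\in\mathbb R^J$ such that

$$g=(z_J-\zeta)^\top Bz_I+h, \tag{6}$$

where $B$ is the matrix of the $J\times I$ coefficients of $g$, and

1. $h$ has at most $K\theta/\gamma$ nonzero coefficients;
2. $B=YV$, where $Y$ is square and $V$ has at most $K\theta/\gamma$ nonzero entries outside its first $j$ rows;
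3. $\theta\ge(1-\delta)Q_j$.

Theorem 5 has no rank hypothesis. Apart from a few parameters, $g$ consists of $j$ free rows, and it is nonzero almost as often as the example (3). Combining this with the signature of $M$ reduces the number of free rows to at most $m$.

Define a *$(D_1,D_2)$-family* to be the image of a polynomial map $\mathbb C^{D_1}\times\mathbb C^{D_2}\to\mathcal P\otimes\mathbb C$ that is affine in the first group of variables and at most cubic in the second. Put

$$\Xi=\gamma^{-1}\log d+q^{-1}k\log(ed/k).$$

**Lemma 6.** Fix $f^*\in\mathcal F$, $\delta\in(0,1/2)$ and $\theta\le1-\delta$. The differences $g\in\mathcal F-f^*$ with $0<\theta(g)\le\theta$ are covered by at most $e^{K\theta\Xi}$ families, each with

$$D_1\le\theta T_m/(1-\delta),\qquad D_2\le K\theta\Xi .$$

Here $K$ depends only on $\delta$.

Under (4), $\Xi$ is a small multiple of $n$. The families are then few and of small degree, and Theorem 2(a) follows by applying Lemma 4 on a geometric grid of values of $\theta$.

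Theorem 3(a) needs a metric version of this argument. In its setting, let $C$ denote constants that depend only on $\mu$ and $k$, and put

$$\mathcal G=\{(f-f^*)/\|f-f^*\|_{L^2}:\ f\in\mathcal F,\ f\ne f^*\}.$$

We separate the influential coordinates from the others, as in regularity lemmas for polynomial threshold functions (Diakonikolas, Servedio, Tan and Wan, 2010).

**Lemma 7.** For $n\ge d$ there is an event $\Omega$ of probability at least $1-e^{-n}$ with the following property. Fix scales $1=\beta_0>\beta_1>\dots>\beta_{2k+2}>\sigma>0$. To each $g\in\mathcal G$ one can assign, without reference to the sample,

- a set $J$ with $|J|\le C/\sigma^2$, and consecutive scales $\beta=\beta_l$, $\beta'=\beta_{l+1}$;
- a matrix $A\in\mathbb R^{I\times t}$, $0\le t\le2k+1$, with orthonormal columns and rows of norm at most $\sigma/\beta$;
- a quadratic polynomial $G(x_J,y)=g_J(x_J)+\bar v(x_J)^\top y+y^\top\bar Hy$ with coefficients bounded by $C/\sigma$.

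The error $g-G(x_J,A^\top x_I)$ is at most $C\beta'$ in $L^2$. On $\Omega$ it is also at most $C\beta'$ in $\|\cdot\|_n$.

Call $x_J$ *$\omega$-informative for $G$* if $\max\{\|\bar H\|_2,\|\bar v(x_J)\|_2\}\ge\omega$. Let $L^*\subseteq\mathbb R^I$ be the row space of $M^*_{:,I}$.

**Lemma 8.** For $\rho\in(0,1)$ there is $c_\rho>0$, depending only on $\rho,\mu,k$, such that the assignment in Lemma 7 satisfies the following. If $t\ge1$, there are an integer $1\le u\le k+1$ and a subspace $L$ of dimension at most $u$ for which

1. $x_J$ is $c_\rho\beta$-informative for $G$ with probability at least $u/\alpha-\rho$;
2. every column of $A$ is within $4\beta'/(\rho\beta)$ of $L^*+L$.

Thus $A$ has about $ud$ unknowns, and there are about $un/\alpha$ informative samples. Each of them confines the nearly Gaussian vector $A^\top x_I$ to a thin neighborhood of a quadric. A net argument then succeeds once $n\ge(1+\epsilon)\alpha d$.

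## 5 Numerical Examples

The table lists the limiting thresholds $n/d$ for the symmetric class, with each law standardized. The entries are computed from Theorems 2 and 3 and are not simulations. For the PSD class, the exact threshold is $k+1$ in every row.

| Law | $p$ | Exact, $k=2$ | Stable, $k=2$ | Exact, $k=10$ | Stable, $k=10$ |
|---|---|---|---|---|---|
| Gaussian | 0 | 3 | 3 | 11 | 11 |
| Rademacher | 1/2 | 3 | 3 | 11 | 11 |
| Gaussian clipped at 0 | 1/2 | 3 | 3 | 11 | 11 |
| $0,\pm\sqrt3$ with masses $\frac23,\frac16,\frac16$ | 2/3 | 3 | 3.6 | 11 | 11 |
| Bernoulli(0.1) | 0.9 | 10 | 10.5 | 12.2 | 15.4 |
| Bernoulli(0.01) | 0.99 | 100 | 100.5 | 102.0 | 104.6 |

The clipped Gaussian and the two Bernoulli laws appear in the experiments of Lin et al. (2017), with $k=10$. The Rademacher and Bernoulli laws all have $\tau=0$, yet their thresholds differ widely. The three-point law has the first five Gaussian moments, yet at $k=1$ its stable threshold is $3d$, against $2d$ for the Gaussian.

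Since $j/(1-p^j)\le j+p/(1-p)$, with equality at $j=1$, the exact threshold equals $k+1$ for every $k$ if and only if $p\le2/3$. The stable threshold equals $k+1$ for every $k$ if and only if $p\le1/2$.

## 6 Conclusion

The sample threshold of the SLM is set by the dimension of the model and the largest atoms of the features. The signature of the matrix matters for exact learning and does not matter for stable learning. Two questions remain open here: whether a polynomial-time learner reaches these thresholds, and whether Theorem 3 extends to growing rank and sparsity. We have not tried to optimize the constants $C_\epsilon$ and $c$.

## References

- E. Abbe, A. Shpilka, A. Wigderson. Reed–Muller codes for random erasures and errors. *IEEE Trans. Inf. Theory*, 2015.
- T. Cai, A. Zhang. ROP: matrix recovery via rank-one projections. *Ann. Statist.*, 2015.
- A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
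- Y. Chen, Y. Chi, A. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. *IEEE Trans. Inf. Theory*, 2015.
- I. Diakonikolas, R. Servedio, L.-Y. Tan, A. Wan. A regularity lemma, and low-weight approximators, for low-degree polynomial threshold functions. *CCC*, 2010.
- M. Drton, B. Sturmfels, S. Sullivant. Algebraic factor analysis: tetrads, pentads and beyond. *Probab. Theory Related Fields*, 2007.
- Y. Eldar, D. Needell, Y. Plan. Uniqueness conditions for low-rank matrix recovery. *Appl. Comput. Harmon. Anal.*, 2012.
- J. Heintz, C.-P. Schnorr. Testing polynomials which are easy to compute. *STOC*, 1980.
- G. Huang, S. Li. Low-rank matrix recovery via heavy-tailed quadratic sampling. arXiv:2607.08671, 2026.
- D. Kane. The correct exponent for the Gotsman–Linial conjecture. *Comput. Complexity*, 2014.
- J. Komlós. On the determinant of (0,1) matrices. *Studia Sci. Math. Hungar.*, 1967.
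- F. Krahmer, Y.-K. Liu. Phase retrieval without small-ball probability assumptions. arXiv:1604.07281, 2016.
- M. Kwan, B. Sudakov, T. Tran. Anticoncentration for subgraph statistics. *J. London Math. Soc.*, 2019.
- Y. Li, K. Lee, Y. Bresler. Optimal sample complexity for stable matrix recovery. arXiv:1602.04396, 2016.
- M. Lin, J. Ye. A non-convex one-pass framework for generalized factorization machine and rank-one matrix sensing. *NIPS*, 2016.
- M. Lin, S. Qiu, B. Hong, J. Ye. The second order linear model. arXiv:1703.00598, 2017.
- M. Lin, S. Qiu, J. Ye, X. Song, Q. Qian, L. Sun, S. Zhu, R. Jin. Which factorization machine modeling is better: a theoretical answer with optimal guarantee. *AAAI*, 2019.
- R. Meka, O. Nguyen, V. Vu. Anti-concentration for polynomials of independent random variables. *Theory Comput.*, 2016.
- C. Musco, C. Musco, D. Woodruff. Simple heuristics yield provable algorithms for masked low-rank approximation. arXiv:1904.09841, 2019.
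- A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory Ser. A*, 1988.
- A. Razborov, E. Viola. Real advantage. *ACM Trans. Comput. Theory*, 2013.
- S. Rendle. Factorization machines. *ICDM*, 2010.
- E. Riegler, D. Stotz, H. Bölcskei. Information-theoretic limits of matrix completion. arXiv:1504.04970, 2015.
- Y. Wu, S. Verdú. Optimal phase transitions in compressed sensing. *IEEE Trans. Inf. Theory*, 2012.

## A Preliminary

**Theorem 9** (Razborov and Viola, 2013; see Meka, Nguyen and Vu, 2016, Theorem 1.3). There is a nonincreasing function $\pi:[0,\infty)\to[0,1]$ with $\pi(0)=1$, $\pi(1)\le3/4$ and $\pi(t)\to0$ for which the following holds. Suppose a real multilinear polynomial of degree $D\in\{1,2\}$ contains $t$ monomials of degree $D$ on pairwise disjoint sets of variables. Then it vanishes at a uniform sign vector with probability at most $\pi(t)$.

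The cited bound is $O(t^{-1/16})$. The value $3/4$ is the elementary bound for any nonzero multilinear polynomial of degree at most two.

**Lemma 10 (Degrees).** The Zariski closure of a $(D_1,D_2)$-family is irreducible, of dimension at most $D_1+D_2$ and degree at most $\binom{D_1+D_2}{D_2}3^{D_2}$. If the image of a quadratic map has dimension $t$, its closure has degree at most $2^t$.

*Proof.* Let the closure $\mathcal V$ have dimension $t$, and let there be $D$ parameters. A generic system of $t$ affine equations meets $\mathcal V$ in $\deg\mathcal V$ points. These lie in the image and have fibres of dimension $D-t$. Pull the equations back, and add $D-t$ generic affine equations in the parameters. The resulting system has finitely many solutions, and at least $\deg\mathcal V$ of them. Apply Bézout's inequality, in its bihomogeneous form for the first claim. ∎

The next proof uses the comparison of a polynomial with its gradient found in Kane (2014).

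**Lemma 11 (Neighborhoods of quadrics).** Let $P(y)=y^\top Hy+v^\top y+v_0$ on $\mathbb R^t$, with $H$ symmetric and $\max\{\|H\|_2,\|v\|_2\}\ge\omega>0$. A standard Gaussian vector lies within $\varepsilon$ of $\{|P|\le\omega\varepsilon^2\}$ with probability at most $C_t\varepsilon$.

*Proof.* The Gaussian $L^2$ norm $\|P\|$ is at least $\max\{\|H\|_2,\omega\}$. By Taylor's formula, a point $y$ of the neighborhood satisfies $|P(y)|\le2\varepsilon^2\|P\|+\varepsilon\|\nabla P(y)\|_2$. Hence

$$|P(y)|\le4\varepsilon^2\|P\|\qquad\text{or}\qquad0<|P(y)|\le2\varepsilon\|\nabla P(y)\|_2 .$$

The Carbery–Wright inequality (2001) states that $\mathbb P(|P|\le a\|P\|)\le C\sqrt a$ for quadratic $P$. This bounds the first event by $C\varepsilon$. On the second event, $|\partial_iP/P|\ge1/(2\varepsilon\sqrt t)$ for some $i$. With the other coordinates fixed, $\partial_iP/P$ is a sum of at most two terms $1/(y_i-\text{root})$. So $y_i$ is within $4\varepsilon\sqrt t$ of one of at most two complex numbers. Sum over $i$. ∎

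The last preliminary is a robust form of the subspace bound of Odlyzko (1988).

**Lemma 12.** In the setting of Theorem 3, for $t\ge1$ and $\rho>0$ there is $b=b(\mu,t,\rho)>0$ such that

$$\mathbb P(\|a+W^\top x_J\|_2\le b)\le p^t+\rho$$

for every $J$, every $a\in\mathbb R^t$, and every $W\in\mathbb R^{J\times t}$ with $W^\top W\succeq\mathrm{Id}$.

*Proof.* Fix $\lambda>0$. Greedily select rows of $W$, each at distance more than $\lambda$ from the span of the earlier ones.

If fewer than $t$ rows are selected, take a unit vector $v$ orthogonal to them. Then $\|Wv\|_\infty\le\lambda$ and $\|Wv\|_2\ge1$. The Berry–Esseen theorem, applied to $x_J^\top Wv$, bounds the probability by $C(b+\lambda)$.

If $t$ rows are selected, condition on the unselected coordinates and reveal the selected ones in reverse order. Projecting on the Gram–Schmidt vectors confines each in turn to an interval of length $2b/\lambda$. The largest $\mu$-mass of such an interval tends to $p$ as $b\to0$.

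Choose $\lambda$ small, and then $b$ small. ∎

## B Proof of Lemma 4

By Fatou's lemma, $\mathcal V_\theta=\{g\in\mathcal V:\theta(g)>\theta\}$ is open in $\mathcal V$ in the Euclidean topology. It is therefore $\sigma$-compact, and the event in question is measurable.

Write $t=\dim\mathcal V$ and $F_n(t)=\mathbb P(\mathrm{Bin}(n,\theta)\le t)$, with $F_n(-1)=0$. We induct on $n$. The cases $n=0$ and $\mathcal V_\theta=\emptyset$ are trivial.

The first sample defines the hyperplane $\{g:g(x^{(1)})=0\}$. Since $\mathcal V_\theta\ne\emptyset$, this hyperplane fails to contain $\mathcal V$ with some probability $\theta'>\theta$. In that case the components of the intersection have dimension $t-1$, and their degrees sum to at most $\deg\mathcal V$. Condition on the first sample, and apply the induction hypothesis to $\mathcal V$ or to each component. The probability is at most

$$\deg\mathcal V\cdot\big[(1-\theta')F_{n-1}(t)+\theta'F_{n-1}(t-1)\big]\le\deg\mathcal V\cdot F_n(t).\qquad∎$$

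## C Proof of Theorem 5

Here $K$ depends only on $\delta$ and may increase from line to line. We generate $z_i$ by choosing between $z_i'$ and $z_i''$ with a fair sign. Given $z'$ and $z''$, the function $g$ is a multilinear polynomial of degree at most two in the signs.

We use the following observation twice. For a nonnegative integer random variable $Z$,

$$\operatorname{Var}Z\le2\,\mathbb EZ\quad\text{and}\quad\mathbb P(g=0)\le\mathbb E\pi(Z)\qquad\Longrightarrow\qquad\mathbb EZ\le K\theta. \tag{7}$$

Indeed, Chebyshev's inequality gives $\delta\le8/\mathbb EZ+\pi(\mathbb EZ/2)$, so $\mathbb EZ\le K$. The second moment method then gives $\theta\ge\frac14\mathbb P(Z\ge1)\ge\mathbb EZ/(4\mathbb EZ+8)$.

**Step 1: the cross terms.** Join $i$ and $i'$ by an edge if $z_iz_{i'}$ appears in $g$. We use a weighted form of the alternative between a large matching and a small vertex cover; compare Kwan, Sudakov and Tran (2019). Choose edge weights maximizing $\nu=\sum_e y_e$ subject to

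$$0\le y_{ii'}\le q_iq_{i'},\qquad \sum_{i'}y_{ii'}\le q_i .$$

Let $J$ be the set of vertices where the second constraint is tight, and let $S$ be the set of edges inside $I$. By maximality, $y_{ii'}=q_iq_{i'}$ on $S$. Thus

$$q|J|\le2\nu,\qquad q^2|S|\le\sum_{ii'\in S}q_iq_{i'}\le\nu .$$

The random set $\{i:z_i'\ne z_i''\}$ contains each $i$ independently, with probability at least $q_i$. Let $Z$ be the matching number of the graph it induces. Theorem 9 gives $\mathbb P(g=0)\le\mathbb E\pi(Z)$. Deleting a vertex lowers $Z$ by at most one, and only the $2Z$ vertices of a fixed maximum matching can lower it. So the Efron–Stein inequality gives $\operatorname{Var}Z\le2\mathbb EZ$.

To bound $\mathbb EZ$ from below, thin the random set until it contains $i$ with probability exactly $q_i$. Keep each induced edge independently with probability $y_{ii'}/(2q_iq_{i'})$. The expected number of kept edges is $\nu/2$. The expected number of pairs of kept edges sharing a vertex is at most

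$$\sum_i\frac1{8q_i}\Big(\sum_{i'}y_{ii'}\Big)^2\le\frac\nu4 .$$

Deleting one edge from each such pair leaves a matching, so $\mathbb EZ\ge\nu/4$. By (7),

$$\nu\le K\theta,\qquad|J|\le K\theta/q,\qquad|S|\le K\theta/q^2. \tag{8}$$

**Step 2: the square terms.** Let $b_i$ be the coefficient of $\psi_i$, with $b_i=0$ if $r_i=0$. Let $I_0$ be the set of vertices of $I$ on no edge of $S$, and suppose $t$ of them have $b_i\ne0$.

Given the coordinates outside $I_0$, the function $g$ is a sum of functions $u_i(z_i)$ of single coordinates. If $b_i\ne0$, then $u_i$ takes each value at no more than two points. So $u_i(z_i')\ne u_i(z_i'')$ with probability at least $r_i\ge\gamma$. The linear case of Theorem 9 gives $\mathbb P(g=0)\le\mathbb E\pi(\mathrm{Bin}(t,\gamma))$. By (7), $t\le K\theta/\gamma$.

**Step 3: the linear terms.** Given $z_J$, the coefficients of the basis functions $z_i$, $i\in I$, form the vector $v(z_J)=a+B^\top z_J$, where $a$ is fixed. We claim that for some $\lambda=\lambda(\delta)$,

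$$\sum_{i:\,v_i(z_J)\ne0}q_i>\lambda\qquad\Longrightarrow\qquad\mathbb P(g=0\mid z_J)\le\delta/2. \tag{9}$$

Call $i\in I$ *live* if $v_iz_i+b_i\psi_i$ takes different values at $z_i'$ and $z_i''$. The difference of these values is

$$(z_i'-z_i'')\big(v_i+b_i(z_i'+z_i''-c_i)\big).$$

If $v_i\ne0$, the second factor vanishes for at most one value of $z_i'+z_i''$, and that value is not $c_i$. By the choice of $c_i$, it has probability at most $1/2$ given $z_i'\ne z_i''$. So $i$ is live with probability at least $q_i/2$. The number $Z_1$ of live indices is therefore a sum of independent indicators with mean greater than $\lambda/2$.

Call an edge of $S$ *active* if both endpoints have $(z_i',z_i'')\ne(0,0)$. The number $Z_2$ of active edges has mean at most $4\nu\le K$. If a live index is on no active edge, then all its neighbors in $S$ have $z$-value zero. Fix the signs of all indices other than these. Then $g$ is affine in at least $Z_1-2Z_2$ signs, each with a nonzero coefficient. Hence

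$$\mathbb P(g=0\mid z_J)\le\mathbb E\,\pi\big((Z_1-2Z_2)_+\big).$$

By Chebyshev's inequality for $Z_1$ and Markov's inequality for $Z_2$, this is at most $\delta/2$ once $\lambda$ is large. This proves (9).

**Step 4: the free rows.** Call $\zeta\in\mathbb R^J$ *light* if $\sum_{v_i(\zeta)\ne0}q_i\le\lambda$. For a light point, $v(\zeta)$ has at most $\lambda/q$ nonzero entries. Since $\mathbb P(g=0)\ge\delta$, (9) shows that a light point exists. Fix one, call it $\zeta$, and let $j$ be the codimension of the affine hull of all light points.

On that hull, some $j$ coordinates are determined by the others. So $z_J$ lies in it with probability at most $p_1\cdots p_j$. Together with (9), this proves assertion 3.

Choose $|J|-j$ linearly independent vectors $\zeta'-\zeta$ with $\zeta'$ light. Make them the last rows of an invertible matrix $R$, and set $V=RB$ and $Y=R^{-1}$. Each of the last $|J|-j$ rows of $V$ has the form $(v(\zeta')-v(\zeta))^\top$. Together these rows have at most $2\lambda|J|/q\le K\theta/q^2$ nonzero entries. This proves assertion 2.

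**Step 5: the remainder.** Define $h$ by (6). Besides a constant, it has at most $|J|^2+2|J|$ terms in $z_J$ alone, $|S|$ cross terms in $z_I$, at most $t+2|S|$ square terms in $z_I$, and the linear part $v(\zeta)^\top z_I$. The first three counts are at most $K\theta/\gamma$. For the linear part there are three cases.

- If $J\ne\emptyset$, then $q\le K\theta$ by (8), so $\lambda/q\le K\theta/q^2$.
- If $J=\emptyset$ and $a_i\ne0$ for some $i\in I_0$, then flipping the sign of $i$ changes $g$ whenever $i$ is live. So $\theta\ge q/4$, and the same bound holds.
- Otherwise the linear part has at most $2|S|$ terms.

Thus $h$ has at most $K\theta/\gamma$ non-constant terms. Since $0<\theta<1$, the function $g$ is not constant. So either $J\ne\emptyset$ or $h$ has a non-constant term, and in both cases $\theta\ge\gamma/K$. This also absorbs the constant term and proves assertion 1. ∎

## D Proof of Lemma 6

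Apply Theorem 5 to $g=f-f^*$, and let $M$ and $M^*$ be the low-rank matrices of $f$ and $f^*$. If any such $g$ exists, then $\theta\ge\gamma/K$. So there are at most $d^{K\theta/\gamma}$ choices of $J$, $j$, the support of $h$, and the support of the last $|J|-j$ rows of $V$. Fix one choice.

**Case $j\le m$.** Use the formula $g=(z_J-\zeta)^\top YVz_I+h$. Put the first $j$ rows of $V$ in the first group of parameters. Put $\zeta$, $Y$, the remaining entries of $V$ and the coefficients of $h$ in the second. This is a family with $D_2\le K\theta/\gamma$ and

$$D_1=j|I|\le j(d-j)\le Q_jT_m\le\theta T_m/(1-\delta).$$

**Case $j>m$.** We first show that $M_{JI}$ has rank at most $m$ on $\ker M_{II}$. Take a subspace of $\ker M_{II}$ on which $M_{JI}$ is injective, and extend its vectors by zeros on $J$. Every nonzero $v$ in it satisfies $v^\top Mv=0$ and $Mv\ne0$. So $v$ has nonzero projections on both the positive and the negative spectral subspaces of $M$. Both projections are therefore injective, and the subspace has dimension at most $m$.

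Split the rows of $M_{JI}$ orthogonally along $\ker M_{II}$ and the row space of $M_{II}$. The latter is spanned by a set $R$ of at most $k$ rows. With $E=(M-M^*)_{II}$, we obtain

$$B/2=Y_1V_1+Y_2\,(M^*_{II}+E)_{R,:}-M^*_{JI}, \tag{10}$$

where $V_1$ has $m$ rows.

The off-diagonal support of $E$ is determined by the support of $h$. Since $\operatorname{rank}E\le2k$, at most $2k$ rows of $E$ have their only nonzero entry on the diagonal. Choosing these rows and the set $R$ multiplies the number of cases by at most $(ed/k)^{3k}$. After this choice, $E$ has at most $K\theta/\gamma+2k$ free entries.

Substitute (10) into (6). Put $V_1$ in the first group of parameters, and put $\zeta,Y_1,Y_2,E,h$ in the second. This is a family with

$$D_1=m|I|\le m(d-m)\le Q_mT_m\le\frac{\theta T_m}{1-\delta},\qquad D_2\le K\theta/\gamma+2k|J|+2k .$$

In this case $1\le|J|\le K\theta/q$. So both $D_2$ and $3k\log(ed/k)$ are at most $K\theta\Xi$. ∎

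## E Proof of Theorem 2

**Part (a).** Put $\delta=\min\{\epsilon^2/200,\ (4e)^{-2/\epsilon}\}$, and let $K$ serve for both Theorem 5 and Lemma 6. By (4), $N\le T_m\le(1-\epsilon/2)n$.

Every symmetric matrix of rank at most $k$ equals $UU^\top$ for a complex $d\times k$ matrix $U$. By Lemma 10, $\mathcal F-f^*$ lies in an irreducible variety of dimension $N$ and degree at most $2^N$. By Lemma 4, the probability that some difference with $\theta(g)>1-\delta$ vanishes on the sample is at most

$$2^N\,2^n\,\delta^{\,n-N}\le(4\delta^{\epsilon/2})^n\le e^{-n}.$$

For the other differences we first bound $\Xi$. We have $k\log^2(ed/k)\le2d$, and $kd\le2n$ by (2). So for every $\lambda>0$,

$$q^{-1}k\log(ed/k)\le\lambda k^2\log^2(ed/k)+\frac1{\lambda q^2}\le4\lambda n+\frac1{\lambda\gamma}.$$

Choosing $\lambda$ small and then $C_\epsilon$ large, in terms of $\epsilon$ alone, gives

$$K\,\Xi\,\log(3/\delta)\le\delta n. \tag{11}$$

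Let $\theta=(1-\delta)^l$ with $l\ge1$, and consider the differences with $(1-\delta)\theta<\theta(g)\le\theta$. By Lemma 6 and (11), they are covered by at most $e^{\delta\theta n}$ families. The closure of each has dimension at most

$$D_1+D_2\le\Big(\frac{1-\epsilon/2}{1-\delta}+\delta\Big)\theta n\le(1-\epsilon/3)(1-\delta)\theta n ,$$

and degree at most

$$\binom{D_1+D_2}{D_2}3^{D_2}\le(1+\delta)^{D_1+D_2}(3/\delta)^{D_2}\le e^{2\delta\theta n}.$$

Apply Lemma 4 with parameter $(1-\delta)\theta$, followed by Chernoff's bound. The failure probability at this level is at most

$$e^{3\delta\theta n}\,e^{-\epsilon^2(1-\delta)\theta n/18}\le e^{-\epsilon^2\theta n/40}.$$

By Theorem 5, only levels with $\theta\ge\gamma/K$ occur. Counted from the smallest, the $i$-th of them ($i\ge0$) has $\theta\ge(1+i\delta)\gamma/K$. With $u=\epsilon^2\gamma n/(40K)$, the total failure probability is at most

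$$e^{-n}+\frac{e^{-u}}{1-e^{-\delta u}} .$$

This is at most $\eta$ when $C_\epsilon$ is large.

**Part (b).** We choose $f^*$ at random. When its posterior has no atoms, every learner succeeds with conditional probability zero.

Suppose $T_m=N$, so that $n<N$. By the definition of $N$, there is an analytic embedding of an $N$-dimensional ball into $\mathcal F$. Put the uniform prior on this ball. For fixed $X$, the label map is analytic, so it has locally constant rank less than $N$ off a null set. In local coordinates it is a projection that forgets at least one coordinate. By Fubini's theorem, the posterior almost surely has no atoms.

Otherwise $T_m=j(d-j)/Q_j$ for some $1\le j\le m$. Take $f^*=g_W$ as in (3), with $W$ standard Gaussian. The number of samples with $z_J\ne0$ is binomial, with mean at most $(1-\epsilon)j(d-j)$. By Chernoff's bound it is less than $j(d-j)$, except with probability $e^{-\epsilon^2j(d-j)/2}\le e^{-\epsilon^2(d-1)/2}$. When it is less, the linear map from $W$ to the labels has a nonzero kernel. The component of $W$ along a unit kernel vector is then standard normal given the data.

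In both cases, some fixed $f^*$ has success probability at most the prior average. ∎

## F Proofs of Lemmas 7 and 8

Put $\chi(x_i)=x_i^2-\kappa x_i-1$, where $\kappa=\mathbb Ex_i^3$. This function is orthogonal to $1$ and $x_i$, and its variance is $\tau$. If $\tau=0$ it vanishes almost surely, and we omit the terms containing it.

**Proof of Lemma 7.** Let $\Omega$ be the event that, for all $v\in\mathbb R^d$,

$$\frac1n\sum_l(v^\top x^{(l)})^2\le C\|v\|_2^2,\qquad\Big\|\sum_iv_i\chi(x_i)\Big\|_n\le C\|v\|_2. \tag{12}$$

For a fixed unit $v$, both left sides are averages of i.i.d. variables of bounded sub-exponential norm. So each exceeds a large constant with probability at most $e^{-4n}$. A $1/2$-net of the sphere with $5^d$ points gives $\mathbb P(\Omega)\ge1-e^{-n}$. By the singular value decomposition, on $\Omega$ every matrix $R$ satisfies

$$\|x^\top Rx\|_n\le C\operatorname{rank}(R)\,\|R\|_2. \tag{13}$$

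The bounds (12) and (13) also hold in $L^2$.

Let $g=(f-f^*)/\|f-f^*\|_{L^2}$ and $\Delta=(M-M^*)/\|f-f^*\|_{L^2}$, so that $\operatorname{rank}\Delta\le2k$. The orthogonal expansion of $g$ is

$$g=g_0+a^\top x+\sum_{i\ne i'}\Delta_{ii'}x_ix_{i'}+\iota\sum_i\Delta_{ii}\chi(x_i),$$

where $\iota=1$ in the full model and $\iota=0$ in the diagonal-free model. Hence

$$g_0^2+\|a\|_2^2+2\sum_{i\ne i'}\Delta_{ii'}^2+\iota\tau\sum_i\Delta_{ii}^2=1. \tag{14}$$

When $\iota\tau=0$, this does not bound the diagonal. However, low rank forces the diagonal to decay; Musco, Musco and Woodruff (2019) use a similar fact. Suppose $\ell\ge4k$ diagonal entries have modulus at least $\lambda>0$. In their principal submatrix, divide each row by its diagonal entry. The inequality $(\operatorname{tr}R)^2\le\operatorname{rank}(R)\|R\|_F^2$ gives $\ell^2\le2k(\ell+\lambda^{-2})$, so $\lambda^2\le4k/\ell^2$. After the largest $\ell$ diagonal entries are removed, the squares of the rest therefore sum to at most $4k/\ell$.

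Together with (14), this gives a set $J$ of size at most $C/\sigma^2$ such that

$$\sum_{i\in I}\Delta_{ii}^2\le\frac{\sigma^2}2,\qquad a_i^2+\sum_{i'\ne i}\Delta_{ii'}^2\le\frac{\sigma^2}8\quad\text{for }i\in I.$$

Set $H=\Delta_{II}$ and $B=2\Delta_{JI}$. Let $g_J$ consist of $g_0-\operatorname{tr}H$ and the non-constant terms of the expansion that involve only $x_J$. Define

$$\tilde g(x_J,x_I)=g_J(x_J)+(a_I+B^\top x_J)^\top x_I+x_I^\top Hx_I .$$

Then $g-\tilde g=\sum_{i\in I}\Delta_{ii}\big((\iota-1)\chi(x_i)-\kappa x_i\big)$, which is at most $C\sigma$ in both norms.

The matrix $\Gamma=H^2+B^\top B+a_Ia_I^\top$ has diagonal entries at most $\sigma^2$. Its range lies in the span of $a_I$ and the rows of $\Delta_{:,I}$, so its rank is at most $2k+1$. Hence one of the $2k+2$ intervals $(\beta_{l+1}^2,\beta_l^2]$ contains no eigenvalue of $\Gamma$. This fixes $\beta$ and $\beta'$.

Let the columns of $A$ be orthonormal eigenvectors for the eigenvalues above $\beta^2$, and put $\Pi=AA^\top$. Since $\beta^2\Pi\preceq\Gamma$, the rows of $A$ have norm at most $\sigma/\beta$. The spectral gap gives

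$$\|H(\mathrm{Id}-\Pi)\|_2,\quad\|B(\mathrm{Id}-\Pi)\|_2,\quad\|(\mathrm{Id}-\Pi)a_I\|_2\ \le\ \beta'. \tag{15}$$

Put $G(x_J,y)=\tilde g(x_J,Ay)$, so that $\bar H=A^\top HA$ and $\bar v=A^\top(a_I+B^\top x_J)$. By (12), (13) and (15), the difference $\tilde g-G(x_J,A^\top x_I)$ is at most $C\beta'$ in both norms. The bound on the coefficients follows from (14), $\|H\|_F\le1$, $\operatorname{rank}H\le2k$ and $|J|\le C/\sigma^2$. ∎

**Proof of Lemma 8.** Let $L_M$ be the row space of $M_{:,I}$, which has dimension at most $k$. The rows of $H$ and $B$ lie in $L^*+L_M$. We take $c_\rho\le1/4$ and distinguish three cases.

*Case 1: $\|HA\|_2\ge\beta/2$.* Since $H$ is symmetric, (15) and $\Gamma\succeq H^2$ control the part of $HA$ outside the range of $A$: we have $\|(\mathrm{Id}-\Pi)HA\|_2\le\beta'$. Thus $\|\bar H\|_2\ge\beta/2-\beta'$. We use Lemma 8 only for scales with $\beta_{l+1}\le\beta_l/4$, and take this as part of its hypothesis. Then $\|\bar H\|_2\ge\beta/4$, and every $x_J$ is informative.

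*Case 2: $\|HA\|_2<\beta/2$, and some unit $v$ in the range of $A$ has $\|Bv\|_2\le\rho\beta/4$.* Since $v^\top\Gamma v>\beta^2$, we get $|a_I^\top v|\ge\beta/2$. By Chebyshev's inequality, $|x_J^\top Bv|\le\beta/4$ with probability at least $1-\rho^2$. On that event $\|\bar v(x_J)\|_2\ge\beta/4$.

In these two cases take $u=k+1$ and $L=L_M+\mathbb Ra_I$. The range of $A$ lies in $L^*+L$, and $u/\alpha\le1$, so both assertions hold.

*Case 3: $\|Bv\|_2>\rho\beta/4$ for every unit $v$ in the range of $A$.* Apply Lemma 12 to $W=4BA/(\rho\beta)$. For small $c_\rho$, it shows that $x_J$ is informative with probability at least $1-p^t-\rho$. Take $u=\min\{t,k\}$. Since $u/(1-p^u)\le k/(1-p^k)\le\alpha$, we have $1-p^t\ge u/\alpha$. This proves assertion 1.

If $t\le k$, let $L$ be the range of $A$. Otherwise let $L=L_M$. Each column $v$ of $A$ equals $\Pi B^\top v'$ for some $v'$ with $\|v'\|_2\le4/(\rho\beta)$. By (15), $v$ is within $4\beta'/(\rho\beta)$ of $B^\top v'\in L^*+L$. This proves assertion 2. ∎

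## G Proof of Theorem 3

**Part (a).** We choose the constants in the following order. First, $\rho=\epsilon/(12\alpha)$. Next comes $\delta$, which is small in terms of $\mu,k,\epsilon$ and is fixed by (17) below. Then come $\beta_1,\dots,\beta_{2k+2},\sigma$, each sufficiently small in terms of everything before it, and in particular with $\beta_{l+1}\le\beta_l/4$. Constants $C_\rho$ depend only on $\mu,k,\rho$. Constants $K$ may depend on all of these choices, but not on $d$ or $n$.

We show that, with the required probability, no $g\in\mathcal G$ has $\|g\|_n\le\sigma$.

*Cells.* Partition $\mathcal G$ into *coarse cells* according to $J,l,t,u$ and the coefficients of $G$ rounded to a fine grid. (When $t=0$ there is no $u$.) There are at most $Kd^K$ coarse cells. In each, let $G_0$ be the polynomial assigned to one fixed member.

On $\Omega$, every monomial of degree at most two in $(x_J,A^\top x_I)$ has empirical norm at most $C$. So if the grid is fine enough, Lemma 7 shows that on $\Omega$ every member with $\|g\|_n\le\sigma$ satisfies

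$$\|G_0(x_J,A^\top x_I)\|_n\le C\beta', \tag{16}$$

where $A$ is that member's own matrix.

*Cells with $t=0$.* Here $G_0$ depends only on $x_J$, and $\|G_0\|_{L^2}\ge1/2$. Applying the Rosenthal and Hanson–Wright inequalities to the orthogonal expansion gives $\|G_0\|_{L^4}\le C\|G_0\|_{L^2}$. By the Paley–Zygmund inequality, $\mathbb P(|G_0|\ge1/4)\ge c_0$ for some $c_0=c_0(\mu)>0$. By Hoeffding's inequality, $\|G_0\|_n\ge c_0/8$ except with probability $e^{-c_0^2n/2}$. This contradicts (16) when $\beta_1$ is small.

*Cells with $t\ge1$.* Put $\omega=c_\rho\beta$. By Lemma 8 and Hoeffding's inequality, at least $(u/\alpha-2\rho)n$ samples are $\omega$-informative for $G_0$, except with probability $e^{-2\rho^2n}$. This event depends only on the coarse cell.

We may assume $4\beta'/(\rho\beta)\le\delta$. By Lemma 8, each column of $A$ is then within $\delta$ of a bounded combination of a fixed orthonormal basis of $L^*$ and at most $u$ further orthonormal vectors. Take $\delta$-nets for these vectors and for the coefficients. This splits the coarse cell into at most $K(3/\delta)^{ud}$ *fine cells*, on each of which $A$ varies by at most $C\delta$ in Frobenius norm. In each fine cell, let $A_0$ be the matrix of one fixed member.

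Suppose that $\Omega$ holds and that some member of the fine cell has $\|g\|_n\le\sigma$. By (12), (16) and Markov's inequality, all but $\rho n$ samples satisfy

$$|G_0(x_J,A^\top x_I)|\le C\beta'/\rho\le\omega\delta^2,\qquad\|(A-A_0)^\top x_I\|_2\le C_\rho\delta .$$

Call a sample *rare* if $x_J$ is $\omega$-informative for $G_0$ and $A_0^\top x_I$ lies within $C_\rho\delta$ of $\{y:|G_0(x_J,y)|\le\omega\delta^2\}$. This definition depends only on the fine cell. Outside the exceptional event above, the number of rare samples is at least

$$(u/\alpha-3\rho)n\ge(1-\epsilon/4)\,un/\alpha .$$

The vector $A_0^\top x_I$ is independent of $x_J$. It has mean zero and identity covariance, and the rows of $A_0$ have norm at most $\sigma/\beta$. By Lindeberg's central limit theorem, its law is within Lévy–Prokhorov distance $\delta$ of the standard Gaussian once $\sigma$ is small, uniformly in $d$ and $A_0$. Conditioning on $x_J$ and applying Lemma 11, a sample is rare with probability at most $C_\rho\delta$, after enlarging $C_\rho$. This bound does not depend on $\omega$, which is what allows $\delta$ to be chosen before the scales.

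We have $d\le(1-\epsilon/2)n/\alpha$ and $1\le u\le\alpha$. So the probability that some fine cell of the given coarse cell has this many rare samples is at most

$$K\,(3/\delta)^{(1-\epsilon/2)un/\alpha}\;2^n\,(C_\rho\delta)^{(1-\epsilon/4)un/\alpha}\le K\big(6C_\rho\,\delta^{\epsilon/(4\alpha)}\big)^n\le Ke^{-n}, \tag{17}$$

for $\delta$ small.

Summing over the coarse cells, the total failure probability is at most

$$e^{-n}+Kd^K\big(e^{-c_0^2n/2}+e^{-2\rho^2n}+e^{-n}\big).$$

Since $n\ge d$, this is at most $e^{-cn}$ for small $c\le\sigma$ and $d\ge d_0$. This proves (5).

**Part (b).** Suppose first that $\alpha=k+1$. Then $n<N$ for large $d$. Use the first prior from the proof of Theorem 2(b), and reveal the noiseless labels to the learner. The posterior has no atoms, so the largest posterior mass of a ball of radius $\Lambda\sigma_\xi$ tends to zero as $\sigma_\xi\to0$. By dominated convergence, so does the average success probability.

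Now suppose that $\alpha=k/(1-p^k)$. Take $J=[k]$, a standard Gaussian $W\in\mathbb R^{k\times(d-k)}$ and a small $t>0$. Let $f^*$ have parameters

$$M^*=(\mathrm{Id}_k,\ tW)^\top(\mathrm{Id}_k,\ tW),\qquad w^*_J=0,\qquad w^*_I=-2tW^\top o_J .$$

The matrix $M^*$ is PSD of rank $k$, so $f^*\in\mathcal F$ for every $s$. In both the full and the diagonal-free model,

$$f^*=f_0+2t\,g_W+t^2h_W ,$$

where $f_0$ is fixed, $g_W$ is as in (3), and $h_W$ does not depend on $t$.

Set $\sigma_\xi=t^{3/2}$. Given $X$ and $W$, deleting $t^2h_W$ from the labels changes their law by at most $\min\{1,\sqrt t\,\|h_W(X)\|_2\}$ in total variation, where $h_W(X)$ is the vector of sample values. The expectation of this quantity tends to zero as $t\to0$.

After the deletion, the data depend on $W$ only through the sample values of $g_W$. For large $d$ we have $nQ_k\le(1-\epsilon/2)k(d-k)$. So, as in Theorem 2(b), some unit component of $W$ is standard normal given the data, except with probability $e^{-\epsilon^2(d-1)/8}$.

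Let $\hat B$ be the matrix of the $J\times I$ coefficients of $\hat f$. By orthogonality, $\|\hat B-2tW\|_F\le\|\hat f-f^*\|_{L^2}$. Success therefore locates $W$ to within $\Lambda\sqrt t/2$, which has conditional probability at most $\Lambda\sqrt t$. The average success probability is thus at most $e^{-\epsilon^2(d-1)/8}+o(1)$ as $t\to0$. Fix a small $t$, and then a $W$ whose success probability is at most the average. ∎
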